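\documentclass[a4paper,reqno]{amsart}
\usepackage{amssymb,amsmath,hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\ii}{\mathrm i}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Bx}{Box}

\begin{document}

\title[Optimal design of planar polycrystals]{Optimal Design of Planar Polycrystals with Prescribed Macroscopic Yield Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which macroscopic yield sets can be obtained by arranging the grains of a planar rigid-plastic polycrystal whose basic crystal has a soft mode of strength $1$ and a hard mode of strength $M\to\infty$.
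In plane strain, the limits of the yield sets divided by $\sqrt M$ are exactly the sets allowed by the div-curl lemma.
For a crystal with two slip systems, the best isotropic yield stress is $(2^{1/4}+o(1))\sqrt M$, whereas laminates of any rank stop at $2\sqrt{M/\pi}$.
The optimal textures have finitely many polygonal grains per period and are read off from a presentation of a nilpotent group.
In antiplane shear we solve the isotropic problem for every crystal: the best yield disc has the same area as the yield set of the crystal.
This gives the sharp constant in a problem of Kohn and Little.
\end{abstract}

\maketitle

\section{Introduction}

Since the work of Kohn and Strang \cite{KS}, optimal design has been tied to the description of the $G$-closure, the set of all effective laws that can be produced by mixing given materials.
This set is known for several families of linear conductors (see \cite{Mi}).
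For plastic materials one usually has only bounds and examples, with a gap between them.

Matias, Morandotti, and Zappale \cite{MMZ} introduced slips and microcracks into optimal design by means of structured deformations \cite{DO,CF}.
They obtained an integral representation of the relaxed energy of a two-component body, and named the design and homogenization of plastic polycrystals as their motivation.
Cell formulas for a given periodic arrangement are now available \cite{AMMZ,FG}.
We address the design question that remains: which laws arise as the arrangement of the grains varies, and how strong can a polycrystal be?

\smallskip

We work in the rigid-plastic regime with perfectly bonded grains, where only the energy spent on slips counts.
Such an energy relaxes to a convex, positively one-homogeneous function of the disarrangements \cite{Si}, that is, to the support function of a \emph{yield set} $K$.
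In antiplane shear and in plane strain, $K$ is a subset of the plane.
The yield set of a polycrystal consists of the averages of the equilibrated stress fields that lie, in each grain, in the corresponding rotated copy of $K$.

The model case is $K=[-1,1]\times[-M,M]$, a crystal with one soft and one hard slip system.
The classical Sachs and Taylor bounds place the yield stress of an isotropic polycrystal between $1$ and a multiple of $M$.
Kohn and Little \cite{KL} showed by the translation method that in antiplane shear it is at most of order $\sqrt M$.
Goldsztein \cite{G1} constructed polycrystals of strength $\sqrt M-O(1)$ in all directions and, applying the div-curl lemma to infinitely many fields at once, obtained the upper bound $(4/\pi)\sqrt M$.
Related models are studied in \cite{BK,GNP,GK,G2}.
To our knowledge, neither the optimal constant nor the attainable yield sets have been identified, in antiplane shear or in plane strain.

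\smallskip

Our main result (Theorem \ref{main}) describes the whole $G$-closure in plane strain as $M\to\infty$, for every orthotropic shape of the basic crystal.
A compact convex symmetric set is a limit of yield sets divided by $\sqrt M$ if and only if it satisfies the inequalities that follow from the div-curl lemma.
For the model case the optimal isotropic yield stresses are as follows (Theorems \ref{const} and \ref{anti}).
\[
\begin{array}{lll}
\text{plane strain, all textures:} & (2^{1/4}+o(1))\sqrt M, & 2^{1/4}=1.189\ldots\\[2pt]
\text{plane strain, laminates:} & 2\sqrt{M/\pi}\quad\text{for every }M, & 2/\sqrt\pi=1.128\ldots\\[2pt]
\text{antiplane shear, all textures:} & 2\sqrt{M/\pi}\quad\text{for every }M. &
\end{array}
\]
The number $2^{1/4}$ is the square root of the Grothendieck constant of order two, computed by Krivine \cite{Kr}.
The two settings have the same lamination formula and the same div-curl identity, yet their answers differ.
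Laminates are known not to generate every $G$-closure; see \cite{Sv,Gr}, \cite[Section 31.9]{Mi}, and the recent examples in \cite{Bo}.
Here they fail in a classical design problem whose optimum can nevertheless be computed.

\smallskip

The construction rests on two observations.
A single stress field costs nothing at the scale $\sqrt M$, because the hard mode of the crystal can be aligned with it everywhere.
Moreover, in plane strain two bars carrying different load cases can cross at a right angle for free.
Networks of such bars are encoded by a group, and we show that this group is nilpotent of step two.
It follows that the div-curl identity is the only obstruction to connecting prescribed uniform states by a network that costs nothing.

The commutator computation is the one familiar from higher Heisenberg groups and central products \cite{OS,Y}.
Building effective laws from slender load-carrying members goes back at least to \cite{MC}.
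In antiplane shear, the upper bound is a consequence of a theorem of Burago and Ivanov on Finsler areas \cite{BI,Iv}, and we attain it by showing that mirror twinning performs a Steiner symmetrization of the yield set.

\smallskip

The paper is organized as follows.
Section \ref{sec:prel} collects the notation and the known results that we use.
Section \ref{sec:stat} states the problem and the theorems.
Section \ref{sec:aux} contains the construction of the networks and the passage from stress fields to textures.
The theorems are proved in Section \ref{sec:proof}.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}
\begin{itemize}
\item[-] $\R^2$ is identified with $\mathbb C$, and products and powers of vectors are complex ones;
\item[-] $p\cdot p'$ is the scalar product and $p\times p'=\det(p,p')$;
\item[-] vectors are \emph{parallel} if they lie on one line through the origin;
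\item[-] $|E|$ is the area of $E$, $h_E$ is its support function, and $E$ is \emph{symmetric} if $E=-E$;
\item[-] a \emph{body} is a compact convex set with nonempty interior, and $B_t=\{|p|\le t\}$;
\item[-] $\Bx(a,b)=[-|a|,|a|]\times[-|b|,|b|]$ for $(a,b)\in\R^2$;
\item[-] $\langle\cdot\rangle$ is the mean of a periodic function;
\item[-] $\mathbf e_1,\dots,\mathbf e_m$ is the standard basis of $\R^m$, and $(A\wedge B)_{jk}=A_jB_k-A_kB_j$;
\item[-] $\omega_\rho$ is a nonnegative radial mollifier supported in $B_\rho$.
\end{itemize}

\subsection{Equilibrated fields}
Let $N=1$ in antiplane shear and $N=2$ in plane strain, and put $\cD=(\partial_1+\ii\partial_2)^N$.
An \emph{equilibrated field} is a field $q=\cD\psi$, where $\psi\in H^N_{\rm loc}(\R^2)$ is real and its derivatives of order $N$ are periodic.

For $N=1$, the field $q=\nabla\psi=(-\sigma_{23},\sigma_{13})$ describes the general periodic antiplane stress in equilibrium.
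For $N=2$, the general periodic symmetric divergence-free stress is $\sigma=2(D^2\psi-\Delta\psi\,\mathrm{Id})$, and
\[
q=(\psi_{11}-\psi_{22},2\psi_{12})=\big(\tfrac12(\sigma_{11}-\sigma_{22}),\sigma_{12}\big)
\]
is its deviator.
In both cases, for a unit vector $\nu$,
\begin{equation}\label{wave}
\cD[f(x\cdot\nu)]=f^{(N)}(x\cdot\nu)\,\nu^N .
\end{equation}
The following identity is the periodic form of the div-curl lemma.

\begin{lemma}\label{divcurl}
If $q,q'$ are equilibrated fields with the same periods, then $\langle q\times q'\rangle=\langle q\rangle\times\langle q'\rangle$.
\end{lemma}

\begin{proof}
Regard $q$ and $q'$ as $\R^2$-valued. At a frequency $\xi\ne0$, their Fourier coefficients in $\mathbb C^2$ are multiples of the same real vector $\xi^N$. Now apply Parseval's identity.
\end{proof}

\subsection{Results from convex and metric geometry}

\begin{theorem}[Krivine \cite{Kr}]\label{krivine}
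For every real $m\times m$ matrix $w$ and all $x_j,y_k\in B_1\subset\R^2$,
\[
\sum_{j,k}w_{jk}\,x_j\cdot y_k\le\sqrt2\,\max\Big\{\sum_{j,k}w_{jk}a_jb_k:\ a,b\in[-1,1]^m\Big\}.
\]
\end{theorem}

By a Finsler metric we mean a family of norms $\varphi(x,\cdot)$ such that, for $v\neq0$, the function $\varphi(x,v)$ is smooth and $\partial_v^2(\varphi^2)$ is positive definite.
We write $d_\varphi$ for its distance and $B_x^*$ for its dual unit ball at $x$.
The next statement goes back to \cite{BI}. It is \cite[Theorem 2]{Iv} with a constant comparison metric.

\begin{theorem}[Burago--Ivanov]\label{ivanov}
Let $\varphi$ be a Finsler metric on a closed disc $D\subset\R^2$, and let $P$ be a symmetric body with smooth boundary of positive curvature.
If $d_\varphi(x,y)\ge h_P(x-y)$ for all $x,y\in\partial D$, then $\int_D|B^*_x|\,dx\ge|D|\,|P|$.
\end{theorem}

We also use that suitable successive Steiner symmetrizations of a body, about lines through the origin, converge to the centred disc of the same area \cite[Section 10.3]{Sc}.

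\subsection{Diagrams}
Fix a presentation of a group.
A \emph{diagram} in a polygonal region is a finite embedded graph with polygonal edges, closed curves being allowed, in which each edge carries a generator and a positive direction of crossing.
A path transversal to the diagram reads a word: each crossing contributes the generator or its inverse, according to the direction.
We require that a small circle around each interior vertex read a relator or its inverse, up to a cyclic permutation.
The following is the dual form of van Kampen's lemma (see \cite{BP}).

\begin{lemma}\label{vk}
Let finitely many points on the boundary of a polygonal disc be marked with generators and directions of crossing.
If the word read along the boundary is trivial in the group, then there is a diagram in the disc whose edges meet the boundary exactly at these points, with these markings.
\end{lemma}

Indeed, the word can be reduced to the empty word by finitely many insertions or deletions of relators, their inverses, and pairs $xx^{-1}$ or $x^{-1}x$.
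One writes the successive words on concentric curves and realizes each step by one vertex or one U-turn.

\section{Statement of the problem and main results}\label{sec:stat}

Let $K\subset\R^2$ be a symmetric body, the yield set of the basic crystal.
A \emph{texture} is a map $R\colon\R^2\to O(2)$ which is periodic with respect to some lattice and constant on each of finitely many polygons partitioning a period cell.
Rotating a grain by an angle $\phi$ rotates its yield set by $N\phi$.
Reflections correspond to grains turned upside down, and are superfluous if $K$ has an axis of symmetry.
The macroscopic yield set is
\[
\cY_N(K,R):=\{\langle q\rangle:\ q\text{ equilibrated with the periods of }R,\ q(x)\in R(x)K\text{ a.e.}\}.
\]
It is a symmetric body.
By the duality of limit analysis (see \cite{BS}), its support function is the least dissipation at a prescribed macroscopic strain rate; we shall not need this fact.
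The best strength that can be guaranteed under all loading directions is
\[
\tau_N(K):=\sup\{t:\ B_t\subset\cY_N(K,R)\text{ for some texture }R\}.
\]

To describe strongly anisotropic crystals, we fix a set $C$ satisfying
\begin{enumerate}
\item[($H$)] $C\subset\R^2$ is a body, invariant under the reflections in both coordinate axes,
\end{enumerate}
and for $M\ge1$ we put
\[
K_M:=\operatorname{diag}(1,M)\,C=\sqrt M\,\Lambda_MC,\qquad \Lambda_M:=\operatorname{diag}(M^{-1/2},M^{1/2}).
\]
By ($H$), $\Bx(c)\subset C$ for all $c\in C$.
The model case is $C=[-1,1]^2$. In plane strain it describes two slip systems at $45^\circ$ to each other, with critical shear stresses $1$ and $M$.

The \emph{limit $G$-closure} $\cG_N(C)$ is the family of compact sets $L$ for which there are textures $R_M$ such that
\[
M^{-1/2}\,\cY_N(K_M,R_M)\to L\qquad\text{in the Hausdorff distance as }M\to\infty.
\]
Let $\cT(C)$ be the family of nonempty compact convex symmetric sets $L$ such that
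\begin{equation}\label{T}
\sum_{j,k}w_{jk}\,p_j\times p_k\le\max_{c_1,\dots,c_m\in C}\ \sum_{j,k}w_{jk}\,c_j\times c_k
\end{equation}
for all $m$, all real $m\times m$ matrices $w$, and all $p_1,\dots,p_m\in L$.

\begin{theorem}[plane strain]\label{main}
Assume $(H)$. Then $M^{-1/2}\cY_2(K_M,R)\in\cT(C)$ for every $M\geq 1$ and every texture $R$, and
\[
\cG_2(C)=\cT(C).
\]
\end{theorem}

\begin{theorem}[the optimal constant]\label{const}
Let $C=[-1,1]^2$. Then $B_t\in\cG_2(C)$ if and only if $t\le2^{1/4}$. Moreover,
\[
\tau_2(K_M)\le2^{1/4}\sqrt M\quad\text{for all }M\geq 1,\qquad\lim_{M\to\infty}\frac{\tau_2(K_M)}{\sqrt M}=2^{1/4}.
\]
\end{theorem}

Layering two materials with yield sets $L_1,L_2$, with normal $\nu$ and proportions $\theta,1-\theta$, gives the yield set
\begin{equation}\label{lam}
\{\theta p_1+(1-\theta)p_2:\ p_1\in L_1,\ p_2\in L_2,\ p_1-p_2\in\R\nu^N\}.
\end{equation}
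As usual, the yield sets of \emph{laminates} are those obtained from the sets $RK$, $R\in O(2)$, by finitely many applications of \eqref{lam}.
They are the same for $N=1$ and $N=2$.

\begin{theorem}[laminates and antiplane shear]\label{anti}
Let $K$ be any symmetric body.
\begin{enumerate}
\item[(i)] The supremum of the radii of the discs $B_t$ contained in yield sets of laminates is $\sqrt{|K|/\pi}$.
\item[(ii)] $|\cY_1(K,R)|\le|K|$ for every texture $R$, and $\tau_1(K)=\sqrt{|K|/\pi}$.
\item[(iii)] For $C=[-1,1]^2$, the family $\cG_1(C)$ consists of all nonempty compact convex symmetric sets of area at most $4$.
\end{enumerate}
\end{theorem}

\begin{remark}
We record some consequences and limitations.
\begin{itemize}
\item Since $2^{1/4}>2/\sqrt\pi$, laminates are not optimal in plane strain when $M$ is large.
\item Consider any planar crystal with one soft slip system and finitely many hard ones, not all equivalent to the soft one, whose critical stresses are fixed multiples of $M$.
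In suitable axes its yield set lies between $1-o(1)$ and $1+o(1)$ times a rectangle $[-1,1]\times[-cM,cM]$.
Hence $\tau_2(K)\sim2^{-3/4}|K|^{1/2}$ for all such crystals.
\item By the area bound in (ii), the yield sets of a maximizing sequence of antiplane textures converge to a disc. These textures are thus isotropic in the limit.
\item In plane strain, our construction gives no useful rate of convergence, and we do not determine $\tau_2(K_M)$ at finite $M$.
\end{itemize}
\end{remark}

\section{Auxiliary results}\label{sec:aux}

We shall carry $m$ load cases at once, by means of potentials with values in $\R^m$.
Until Lemma \ref{texture} we take $N=2$.

Let $\Gamma$ be the group with generators $x_j(\ell)$, where $1\le j\le m$ and $\ell\colon\R^2\to\R$ is affine, and with relations
\begin{align}
x_j(\ell)\,x_j(\ell')&=x_j(\ell+\ell'),\tag{R1}\\
x_j(\ell)\,x_k(\ell')&=x_k(\ell')\,x_j(\ell)\qquad\text{if }\nabla\ell\cdot\nabla\ell'=0.\tag{R2}
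\end{align}
The generator $x_j(\ell)$ stands for a thin beam across which the $j$-th potential jumps by $\ell$.
Relation (R1) is a junction and (R2) is an orthogonal crossing.
We write $[g,h]=ghg^{-1}h^{-1}$.

\begin{lemma}\label{group}
There are homomorphisms $z_{jk}$ from $(\R,+)$ to the centre of $\Gamma$, with $z_{jj}=1$ and $z_{kj}=z_{jk}^{-1}$, such that
\[
[x_j(\ell),x_k(\ell')]=z_{jk}(\nabla\ell\cdot\nabla\ell').
\]
Moreover, the commutator in $\Gamma$ is multiplicative in each argument.
\end{lemma}

\begin{proof}
If $\nabla\ell''\cdot\nabla\ell'=0$, then $x_j(\ell'')$ commutes with $x_k(\ell')$.
By (R1), the commutator is therefore unchanged when $\ell$ is replaced by $\ell+\ell''$, and the same holds for the second argument.
So it depends only on the gradients $(v,v')$, and it is unchanged if one gradient is modified while $v\cdot v'$ is kept fixed.

Suppose that $v\cdot v'=w\cdot w'=a\ne0$.
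If $v$ and $w$ are independent, choose $u$ with $v\cdot u=w\cdot u=a$ and pass through the pairs
\[
(v,v'),\quad (v,u),\quad (w,u),\quad (w,w').
\]
If they are dependent, compare both pairs with a third one.
For $a=0$ the commutator is trivial by (R2).
It is thus a function $z_{jk}(a)$ of $a$ alone.

Given a generator $x_l(\ell'')$, we can choose $v$ and $v'$ both orthogonal to $\nabla\ell''$ with $v\cdot v'=a$.
By (R2), this generator commutes with $z_{jk}(a)$.
Hence $z_{jk}(a)$ is central, and the quotient of $\Gamma$ by its centre is abelian.
In such a group the commutator is multiplicative in each argument.
The remaining assertions follow from (R1) and from $[h,g]=[g,h]^{-1}$.
\end{proof}

\begin{definition}
A locally integrable $\R^m$-valued map $\Psi$ is \emph{aligned} at a point if, in a neighbourhood of that point, one of the following holds:
\begin{enumerate}
\item[(A1)] all components of $\Psi$ except at most one are affine;
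\item[(A2)] there is a unit vector $e$ such that $e\times\cD\Psi_j=0$ for all $j$, in the sense of distributions.
\end{enumerate}
\end{definition}

Both conditions survive mollification in a smaller neighbourhood.
By a covering argument, if $\Psi$ is aligned at every point of a compact set $X$, then for small $\rho$
\begin{equation}\label{parallel}
\cD(\Psi_1*\omega_\rho)(x),\dots,\cD(\Psi_m*\omega_\rho)(x)\quad\text{are parallel for every }x\in X.
\end{equation}

Put $\nu_1=1$ and $\nu_2=e^{\ii\pi/4}$, so that $\nu_1^2=1$ and $\nu_2^2=\ii$.
We use the oblique coordinates $s=x\cdot\nu_1$, $t=x\cdot\nu_2$.
A \emph{block} is a parallelogram $\{s\in I,\ t\in J\}$ with $I,J$ compact intervals.
A \emph{bundle} on $I$ is a map $F\colon\R\to\R^m$ of the form
\[
F(s)=F_0(s)+\sum_h\ell_h(s)\,1_{\{s>s_h\}}\,\mathbf e_{j_h},
\]
where $F_0$ and the $\ell_h$ are affine, and the \emph{nodes} $s_1<s_2<\cdots$ are finitely many interior points of $I$.
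Its \emph{force} is the total change of slope, $\sum_h (d\ell_h/ds)\,\mathbf e_{j_h}\in\R^m$.

\begin{lemma}\label{wiring}
Let $D_\alpha=\{s\in I_\alpha,\ t\in J_\alpha\}$, $0\le\alpha\le r$, be blocks, with $D_1,\dots,D_r$ disjoint and contained in the interior of $D_0$.
Let $F^\alpha,G^\alpha$ be bundles on $I_\alpha,J_\alpha$ with forces $A^\alpha,B^\alpha$, and assume that
\begin{equation}\label{charge}
A^0\wedge B^0=\sum_{\alpha=1}^rA^\alpha\wedge B^\alpha.
\end{equation}
Then on $\Omega:=\operatorname{int}D_0\setminus\bigcup_{\alpha\ge1}D_\alpha$ there is a map $\Psi$, possibly discontinuous, with the following properties.
It is affine on each of finitely many polygons and aligned at every point.
Near $\partial D_\alpha$, the difference $\Psi-F^\alpha(s)-G^\alpha(t)$ is a single affine map, which is zero for $\alpha=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: the boundary words.}
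In a thin collar of $\partial D_\alpha$, draw the segments of the node lines of $F^\alpha(s)$ and $G^\alpha(t)$ that cross the collar.
Label each segment by the generator $x_{j_h}(\ell_h)$ of its jump, with increasing $s$, respectively $t$, as the positive direction.
Let $u_\alpha$ and $v_\alpha$ be the products of the generators of $F^\alpha$ and $G^\alpha$, in the order of the nodes.

Travelling counterclockwise around $D_\alpha$ from the corner where $s$ and $t$ are least, we read $W_\alpha=[u_\alpha,v_\alpha]$.
Since $\nu_1\cdot\nu_2=1/\sqrt2$, Lemma \ref{group} gives
\[
W_\alpha=\prod_{j<k}z_{jk}\big((A^\alpha\wedge B^\alpha)_{jk}/\sqrt2\big).
\]
The $W_\alpha$ are therefore central, and $W_0=W_1\cdots W_r$ by \eqref{charge}.

\emph{Step 2: the diagram.}
Remove the collars from $\Omega$.
Cut what remains along $r$ disjoint polygonal arcs, joining the starting corners of the holes to points of the outer boundary close to its starting corner.
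We obtain a disc whose boundary word is the product of $W_0$ and the $W_\alpha^{-1}$, $\alpha\geq 1$, in some order.
This word is trivial in $\Gamma$.
By Lemma \ref{vk}, the segments extend to a diagram in $\Omega$ that does not meet the cuts.

At a vertex of type (R2) there meet four edges, labelled alternately $x_j(\ell)$ and $x_k(\ell')$.
Choose an orthonormal pair $\nu,\nu'$ with $\nabla\ell\in\R\nu$ and $\nabla\ell'\in\R\nu'$.
We redraw the four edges in a small disc so that, near the vertex, those labelled $x_j(\ell)$ form a line with normal $\nu$, and the other two form a line with normal $\nu'$.
This requires no new intersections, because the labels alternate in both configurations.

\emph{Step 3: the potential.}
Associate with each word an $\R^m$-valued affine map by the additive rule $x_j(\ell)^{\pm1}\mapsto\pm\ell\,\mathbf e_j$.
The relators and the words $W_\alpha$ are sent to zero.
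So, therefore, is the word read along any closed transversal path in $\Omega$.
We can thus assign an affine map to each face of the diagram in such a way that it increases by $\ell\,\mathbf e_j$ across every edge labelled $x_j(\ell)$.
This defines $\Psi$ up to a global affine map, which we fix by the condition near $\partial D_0$.
The behaviour near the other $\partial D_\alpha$ follows from Step 1.

Condition (A1) holds in the faces, on the edges, and at the vertices of type (R1).
Near a vertex of type (R2), Step 2 shows that $\Psi$ is the sum of an affine map, a function of $x\cdot\nu$, and a function of $x\cdot\nu'$.
Since $(\nu')^2=-\nu^2$, formula \eqref{wave} gives (A2) with $e=\nu^2$.
\end{proof}

The last lemma produces a texture from given stress fields.
Where the fields are parallel, we align the hard mode with them.
Elsewhere we use a fine twin of two slightly misoriented crystals.

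\begin{lemma}\label{texture}
Let $N\in\{1,2\}$, and let $\cD\psi_1,\dots,\cD\psi_m$ be smooth equilibrated fields with period parallelogram $Y$.
Suppose that we are given finitely many disjoint open polygonal sets $U\subset Y$, each with a cut-off function $\kappa\in C_c^\infty(U;[0,1])$, a unit vector $\nu$, and a number $\gamma>0$.
Assume that the vectors $\cD\psi_j(x)$ are parallel at every $x\in Y$ where none of the cut-off functions equals $1$.
Define $y_j=(y_{j1},y_{j2})$ on each $U$ by
\[
\cD\psi_j=\nu^N\big(\gamma y_{j1},\,y_{j2}/\gamma\big),
\]
and set $y_j=0$ in the rest of $Y$.

Then, for every $\eta>0$ and all sufficiently large $M$, there are a $Y$-periodic texture $R$ with values in $SO(2)$ and $Y$-periodic equilibrated fields $q_j$ such that
\[
\langle q_j\rangle=\langle\cD\psi_j\rangle,\qquad\dist\big(\Lambda_M^{-1}R^Tq_j,\Bx(y_j)\big)\le\eta\quad\text{a.e. in }Y.
\]
\end{lemma}

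\begin{proof}
Put $\mu=\sqrt M$.
Let $\Theta\in W^{N,\infty}(\R)$ be $1$-periodic, with $\Theta^{(N)}=1$ on $(0,\frac12)$ and $\Theta^{(N)}=-1$ on $(\frac12,1)$.
In each $U$, add to $\psi_j$ the compactly supported function
\[
\mu\,\delta^N\kappa\,y_{j2}\,\Theta(x\cdot\nu/\delta),
\]
and extend these corrections periodically.
The resulting fields $q_j$ have the required means.
For fixed $M$ we have $q_j=Q_j^\pm+O(\delta)$ uniformly, where the sign is that of $\Theta^{(N)}(x\cdot\nu/\delta)$ and
\[
Q_j^\pm=\nu^N\big(\gamma y_{j1}\pm\mu\kappa y_{j2},\ y_{j2}/\gamma\big)\quad\text{in }U,\qquad Q_j^\pm=\cD\psi_j\quad\text{elsewhere}.
\]
We claim that for each $x$ and each sign there is a rotation $R$ such that
\begin{equation}\label{claim}
\dist\big(\Lambda_M^{-1}R^TQ_j^\pm(x),\Bx(y_j(x))\big)=O(1/\mu)\qquad\text{for all }j,
\end{equation}
uniformly in $x$.

If $\kappa(x)=1$, let $v=(\pm\mu,1/\gamma)$ and let $R$ map $(0,1)$ to $\nu^Nv/|v|$. Then
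\[
\Lambda_M^{-1}R^TQ_j^\pm=\Big(\frac{\mu}{|v|}\,y_{j1},\ \frac{|v|}{\mu}\,y_{j2}\pm\frac{\gamma}{|v|}\,y_{j1}\Big)=y_j+O(1/\mu).
\]
At any other point the $Q_j^\pm$ are parallel, being the images of the $\cD\psi_j$ under one linear map.
Let $R$ map $(0,1)$ into their common line.
Then $\Lambda_M^{-1}R^TQ_j^\pm$ is vertical, of length $|Q_j^\pm|/\mu\le|y_{j2}|+O(1/\mu)$.
This proves \eqref{claim}.

Fix any $M$ so large that the error in \eqref{claim} is at most $\eta/3$.
Then fix $\delta$ so small that $\mu|q_j-Q_j^\pm|\le\eta/3$.
Partition $Y$ into finitely many polygons, each contained in one of the sets $U$ or in the complement of their union, on each of which the sign is constant and $\mu\operatorname{osc}Q_j^\pm+\operatorname{osc}y_j\le\eta/3$.
On each polygon, let $R$ be the rotation given by \eqref{claim} at one of its interior points.
Since $\|\Lambda_M^{-1}\|=\mu$, the conclusion follows.
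\end{proof}

\section{Proof of the main results}\label{sec:proof}

We first show that any decomposition of the products $p_j\times p_k$ can be realized in plane strain.
We then prove the two inclusions of Theorem \ref{main} and compute the optimal constant.
The last subsection treats laminates and antiplane shear.

\subsection{Realization of prescribed states}

\begin{proposition}\label{real}
Let $N=2$.
Let $\theta_1,\dots,\theta_r>0$ have sum $1$, and let $p_j,c_j^\alpha\in\R^2$ satisfy
\begin{equation}\label{decomp}
p_j\times p_k=\sum_{\alpha=1}^r\theta_\alpha\,c_j^\alpha\times c_k^\alpha\qquad(1\le j,k\le m).
\end{equation}
For every $\eta>0$ and all sufficiently large $M$, there are a texture $R$ with values in $SO(2)$, a partition of its period cell $Y$ into sets $Y_\alpha$ with $|Y_\alpha|=\theta_\alpha|Y|$, and $Y$-periodic equilibrated fields $q_j$ such that
\[
\langle q_j\rangle=p_j,\qquad\dist\big(\Lambda_M^{-1}R^Tq_j,\Bx(c_j^\alpha)\big)\le\eta\quad\text{a.e. in }Y_\alpha.
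\]
\end{proposition}

No relation between $p_j$ and $\sum_\alpha\theta_\alpha c_j^\alpha$ is assumed.

\begin{proof}
Let $Y=\{0<s<1,\ 0<t<1\}$.
Split $(0,1)$ into intervals $T_\alpha$ of length $\theta_\alpha$, and put $Y_\alpha=Y\cap\{s\in T_\alpha\}$.
Fix $\lambda\in(0,1)$ such that $|c_j^\alpha/\lambda-c_j^\alpha|\le\eta/2$ for all $j$ and $\alpha$.

\emph{Step 1: the blocks.}
Each block will contain two wide bands that cross at $45^\circ$ and then split into thin bars, each bar carrying one load case.
Fix $\alpha$ and write $c_j^\alpha/\lambda=(a_j,b_j)$.
Let $I$ and $J$ be the closed intervals concentric with $T_\alpha$ and $(0,1)$, of lengths $\lambda\theta_\alpha$ and $\lambda$.
Put
\[
\hat s=\dist(s,I)/d,\qquad\hat t=\dist(t,J)/d,
\]
where $d>0$ is so small that the block $D_\alpha=\{\hat s\le8,\ \hat t\le8\}$ lies in the interior of $Y_\alpha$.

Choose smooth functions $\beta_1,\dots,\beta_m\ge0$ on $(0,1)$, with integral $1$ and symmetric about $\frac12$.
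We take each of them supported in two compact intervals, all $2m$ intervals being disjoint.
The function $\beta_j-1$ has zero mean and zero first moment.
Hence there is a smooth $1$-periodic $\Theta_j$ with $\Theta_j''=\beta_j-1$ on $(0,1)$ and $\Theta_j(0)=\Theta_j'(0)=0$.
For an integer $n$ to be chosen, set
\[
E_j(s)=\frac{|I|^2}{n^2}\,\Theta_j\Big(\frac{n(s-\min I)}{|I|}\Big)\quad\text{on }I,\qquad E_j=0\quad\text{elsewhere}.
\]
Then $E_j\in W^{2,\infty}(\R)$.
Define $\tilde E_j(t)$ in the same way from $J$.

Let $f''=1_I$ and $g''=1_J$.
Let $\zeta(t)$ be a smooth function with values in $[0,1]$, equal to $0$ for $\hat t\le4$ and to $1$ for $\hat t\ge5$, and define $\tilde\zeta(s)$ likewise.
On $D_\alpha$ we set
\[
\phi_j=a_j\big(f(s)+\zeta(t)E_j(s)\big)+b_j\big(g(t)+\tilde\zeta(s)\tilde E_j(t)\big).
\]
We introduce three compact sets and disjoint open neighbourhoods of them:
\begin{align*}
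Z^0&=\{\hat s=\hat t=0\},&U^0&=\{\hat s<2,\ \hat t<2\},\\
Z^1&=\{\hat s=0,\ 4\le\hat t\le5\},&U^1&=\{\hat s<2,\ 2<\hat t<7\},\\
Z^2&=\{\hat t=0,\ 4\le\hat s\le5\},&U^2&=\{\hat t<2,\ 2<\hat s<7\}.
\end{align*}
The map $\phi$ has the following properties, with a constant $k_0>0$ independent of $n$.
\begin{enumerate}
\item[(a)] Where $\hat s,\hat t<4$, we have $\cD\phi_j=\big(a_j1_I(s),\,b_j1_J(t)\big)$.
\item[(b)] Where $\hat t>0$, we have
\[
\cD\phi_j=a_j\big(1_I+\zeta E_j''+2\nu_2\zeta'E_j'+\ii\zeta''E_j\big).
\]
The real part is bounded by $k_0$. The imaginary part is bounded by $k_0/n$ and vanishes outside $Z^1$.
\item[(c)] Where $\hat s>0$, the same bounds hold for $\cD\phi_j/\ii$, whose imaginary part vanishes outside $Z^2$.
\item[(d)] Near $\partial D_\alpha$, we have $\phi=F(s)+G(t)$, with $F_j=a_j(f+E_j)$ and $G_j=b_j(g+\tilde E_j)$.
\end{enumerate}
By (b) and (c), $\phi$ satisfies (A2) at all interior points of $D_\alpha$ outside $Z^0\cup Z^1\cup Z^2$.
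We now fix $\gamma_0=4k_0/\eta$ and $n\ge4\gamma_0k_0/\eta$.

\emph{Step 2: connecting the blocks.}
The map $F$ is locally affine outside $2mn$ disjoint compact intervals, and near each of these at most one of its components is not affine.
On each interval, replace $F$ by its affine continuation from the left up to the midpoint, and by its affine continuation from the right beyond the midpoint.
This gives a bundle $F^\alpha$ with force $A^\alpha=\lambda\theta_\alpha(a_j)_j$.
In the same way $G$ gives a bundle $G^\alpha$ with force $B^\alpha=\lambda(b_j)_j$.
Thus
\[
(A^\alpha\wedge B^\alpha)_{jk}=\theta_\alpha\,c_j^\alpha\times c_k^\alpha.
\]

Write $p_j=(A_j^0,B_j^0)$.
Let $F_j^0$ and $G_j^0$ be continuous piecewise affine functions on $\R$ whose slopes jump by $A_j^0$ and $B_j^0$, respectively, at the points of $\frac{j}{m+1}+\mathbb Z$, and nowhere else.
The map $\Psi^0=F^0(s)+G^0(t)$ has a $Y$-periodic Hessian, it is aligned at the points of $\partial Y$, and $\langle\cD\Psi_j^0\rangle=p_j$.
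On $[0,1]$, the maps $F^0$ and $G^0$ are bundles with forces $A^0$ and $B^0$.

Condition \eqref{decomp} is exactly \eqref{charge} with $D_0=\overline Y$.
Let $\Psi$ be given by Lemma \ref{wiring}.
Extend it to each $D_\alpha$ as $\phi$ plus the affine map that the lemma attaches to $D_\alpha$.
Then extend it to $\R^2$ so that $\Psi-\Psi^0$ is periodic.

A point of $\partial D_\alpha$ has $\hat s=8$ or $\hat t=8$.
It therefore lies in at most one of the closed strips in which $F(s)$ or $G(t)$ was modified.
By (d), condition (A1) holds there.
Hence $\Psi$ is aligned at every point of $\overline Y$ outside the sets $Z^h$ of the various blocks.

\emph{Step 3: the texture.}
For each block and each $h\in\{0,1,2\}$, choose $\kappa\in C_c^\infty(U^h;[0,1])$ equal to $1$ near $Z^h$.
Let $\psi=\Psi*\omega_\rho$ with $\rho<d$.
Then $\langle\cD\psi_j\rangle=p_j$.
If $\rho$ is small, \eqref{parallel} shows that the $\cD\psi_j$ are parallel wherever no cut-off function equals $1$.

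Apply Lemma \ref{texture} with $\eta/2$, taking $(\nu,\gamma)$ equal to $(\nu_1,1)$ on $U^0$, to $(\nu_1,\gamma_0)$ on $U^1$, and to $(\nu_2,\gamma_0)$ on $U^2$.
By (a), $y_j\in\Bx(c_j^\alpha/\lambda)$ in $U^0$.
By (b), (c), and the choice of $\gamma_0$ and $n$, both components of $y_j$ are at most $\eta/4$ in absolute value in $U^1\cup U^2$.
Elsewhere $y_j=0$.
Throughout $Y_\alpha$, therefore, $\Bx(y_j)$ lies within distance $\eta/2$ of $\Bx(c_j^\alpha)$, and the proposition follows.
\end{proof}

\subsection{Upper bound}
Let $p_1,\dots,p_m\in M^{-1/2}\cY_2(K_M,R)$.
By ($H$) we may assume that $\det R=1$.
We have $p_j=\langle q_j\rangle$ for equilibrated fields $q_j=R\Lambda_Mc_j$ with $c_j(x)\in C$.
Since $\det(R\Lambda_M)=1$, Lemma \ref{divcurl} gives
\[
p_j\times p_k=\langle c_j\times c_k\rangle,
\]
and \eqref{T} follows.
The family $\cT(C)$ is closed under Hausdorff limits, so $\cG_2(C)\subset\cT(C)$.

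\subsection{Lower bound}
Let $L\in\cT(C)$ and $\e>0$.
We use Proposition \ref{real} for two groups of fields.
The first group shows that the polycrystal carries the loads in $L$.
The second plays the role of collapse mechanisms and shows that it carries little more.

Choose $p_1,\dots,p_m\in L$ whose convex hull $P$ satisfies $L\subset P+B_\e$.
By \eqref{T} and the separation theorem, the matrix $(p_j\times p_k)$ lies in the convex hull of the compact set $\{(c_j\times c_k):c_1,\dots,c_m\in C\}$.
So \eqref{decomp} holds for $j,k\le m$, with suitable $\theta_\alpha$ and $c_j^\alpha\in C$.

Next choose unit vectors $p_{m+1},\dots,p_{m+l}$ such that, with $H_k=\e+\max_{p\in L}|p_k\times p|$,
\begin{equation}\label{strips}
\{p:\ |p_k\times p|\le H_k+\e\text{ for all }k>m\}\subset L+B_{3\e}.
\end{equation}
This is possible by compactness, since using all unit vectors would give $L+B_{2\e}$ on the left.

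Let $b=h_C(0,1)$, so that $(0,\pm b)\in C$.
For small $\vartheta>0$ put $\vartheta'=1-(l+1)\vartheta$.
We decompose the products of all $m+l$ vectors by means of the following states, in which unlisted vectors are zero.
\begin{itemize}
\item For each $\alpha\le r$, a state of weight $\vartheta'\theta_\alpha$, with vectors $c_j^\alpha/\sqrt{\vartheta'}$ for $j\le m$.
\item For each $k>m$, a state of weight $\vartheta$, with
\[
c_k=\Big(\frac{H_k}{b\vartheta},0\Big),\qquad c_j=\Big(0,\frac{b\,(p_k\times p_j)}{H_k}\Big)\in C\quad(j\le m).
\]
\item One state of weight $\vartheta$, with $c_k=p_k/\sqrt\vartheta$ for all $k>m$.
\end{itemize}
The first states account for the products within the first group, the next ones for the mixed products, and the last one for the products within the second group.
Thus \eqref{decomp} holds for all pairs.

Let $R$ and $q_j$ be given by Proposition \ref{real}, and put $L_M=M^{-1/2}\cY_2(K_M,R)$.
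If $\vartheta$ and $\eta$ are small, then $\Lambda_M^{-1}R^Tq_j\in(1+\e)C$ a.e. for $j\le m$.
Hence $P\subset(1+\e)L_M$.

Conversely, let $p=\langle q\rangle\in L_M$, where $q=R\Lambda_Mc$ is equilibrated and $c(x)\in C$.
For $k>m$, Lemma \ref{divcurl} gives
\[
|p_k\times p|=\big|\big\langle(\Lambda_M^{-1}R^Tq_k)\times c\big\rangle\big|
\le\vartheta\cdot\frac{H_k}{b\vartheta}\cdot b+(\sqrt\vartheta+\eta)\max_{c'\in C}|c'|.
\]
For small $\vartheta$ and $\eta$ this is at most $H_k+\e$, so $L_M\subset L+B_{3\e}$ by \eqref{strips}.

For every $\e>0$ and all large $M$ we have therefore found a texture with
\[
(1+\e)^{-1}P\subset L_M\subset L+B_{3\e}.
\]
Letting $\e$ tend to $0$ slowly as $M\to\infty$ gives $L\in\cG_2(C)$.
This completes the proof of Theorem \ref{main}. \qed

\subsection{Proof of Theorem \ref{const}}
A nonempty compact convex symmetric subset of a member of $\cT(C)$ belongs to $\cT(C)$.
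By Theorem \ref{main}, it is therefore enough to show that $B_t\in\cT([-1,1]^2)$ if and only if $t^2\le\sqrt2$.

For necessity we use an antisymmetric form of the Clauser--Horne--Shimony--Holt inequality \cite{CHSH}. Let
\[
S(c)=(c_1-c_3)\times c_2+(c_1+c_3)\times c_4 .
\]
If $c_j=(a_j,b_j)\in[-1,1]^2$, then
\[
S(c)\le|a_1-a_3|+|a_1+a_3|+|b_1-b_3|+|b_1+b_3|\le4.
\]
For $p_j=te^{\ii(j-1)\pi/4}$ we have $S(p)=2\sqrt2\,t^2$.
So \eqref{T} forces $t^2\le\sqrt2$.

For sufficiency, we may assume that $w$ is antisymmetric in \eqref{T}.
Let $p_j\in B_t$.
Since $p_j\times p_k=(\ii p_j)\cdot p_k$, Theorem \ref{krivine} gives
\[
\sum w_{jk}\,p_j\times p_k\le\sqrt2\,t^2\max_{a,b}\sum w_{jk}a_jb_k=\frac{t^2}{\sqrt2}\,\max_{a,b}\sum w_{jk}(a_jb_k-a_kb_j),
\]
where $a,b\in[-1,1]^m$.
This implies \eqref{T} when $t^2\le\sqrt2$. \qed

\subsection{Proof of Theorem \ref{anti}}

\subsubsection{Laminates}
Each chord of the set \eqref{lam} parallel to $\nu^N$ is the weighted Minkowski mean of the chords of $L_1$ and $L_2$ on the same line.
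By Fubini's theorem, its area is at most $\theta|L_1|+(1-\theta)|L_2|$.
So the yield set of a laminate has area at most $|K|$.

Conversely, this family of sets is invariant under $O(2)$.
If $\theta=\frac12$ and $L_2$ is the mirror image of $L_1$ in the line orthogonal to $\nu^N$, then \eqref{lam} is the Steiner symmetral of $L_1$.
Iterating, we approach the disc of area $|K|$.
This proves (i).

\subsubsection{The area bound}
From now on $N=1$.
Let $P=\cY_1(K,R)$.
For $p\in P$, choose $u_p$ with $\nabla u_p\in RK$, $\langle\nabla u_p\rangle=p$, and $u_p(0)=0$.
These functions are uniformly Lipschitz, so by periodicity
\begin{equation}\label{bounded}
|u_p(x)-p\cdot x|\le k_1\qquad\text{for all }x\in\R^2,\ p\in P,
\end{equation}
with $k_1$ depending only on $K$ and $R$.

Let $P'\subset P$ and $K'\supset K$ be symmetric bodies with smooth boundaries of positive curvature.
The function
\[
\varphi_\rho(x,v)=\int\omega_\rho(x-y)\,h_{R(y)K'}(v)\,dy
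\]
is a periodic Finsler metric.
Its dual unit balls are uniformly bounded and contain $\nabla(u_p*\omega_\rho)(x)$.
They equal $R(x)K'$ at distance greater than $\rho$ from the grain boundaries.

On a large disc $B_T$, let $\chi=\min\{1,T-|x|\}$ and
\[
\tilde u_p=p\cdot x+\chi\,(u_p*\omega_\rho-p\cdot x).
\]
By \eqref{bounded}, $\nabla\tilde u_p$ is bounded independently of $p$ and $T$.
Let $\varphi$ be the product of $\varphi_\rho$ and a smooth factor with values in $[1,k_2]$, equal to $1$ on $B_{T-2}$ and to $k_2$ outside $B_{T-1}$.
For a suitable $k_2$ independent of $T$, all the $\tilde u_p$ are $1$-Lipschitz with respect to $d_\varphi$.
Since $\tilde u_p=p\cdot x$ on $\partial B_T$, we get
\[
d_\varphi(x,y)\ge h_P(x-y)\ge h_{P'}(x-y)\qquad\text{for }x,y\in\partial B_T.
\]
Apply Theorem \ref{ivanov}, divide by $|B_T|$, and let $T\to\infty$ and then $\rho\to0$.
This gives $|P'|\le|K'|$, and hence $|P|\le|K|$.

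\subsubsection{Mirror twinning}
Let $\mathcal F$ be the family of symmetric bodies $L$ such that, for every $\lambda\in(0,1)$, some texture satisfies $\lambda L\subset\cY_1(K,R)$.
It contains $K$, is invariant under rotations, and is closed under Hausdorff convergence to a body.
We show that it is stable under Steiner symmetrization about the first axis.
It then contains the disc of area $|K|$, which completes the proof of (ii).

Let $L\in\mathcal F$, let $L^*$ be its symmetral, and fix $\lambda\in(0,1)$.
The directions of the vectors of a lattice are dense.
After a small rotation, we may thus choose a texture $R$ that has a period along the first axis and satisfies $\lambda L\subset\cY_1(K,R)$.
Let $\Sigma=\operatorname{diag}(1,-1)$, and for $H>0$ put
\[
R_H(x)=\begin{cases}R(x)&\text{if }0<x_2<H,\\ \Sigma R(\Sigma x)&\text{if }-H<x_2<0.\end{cases}
\]
Extended $2H$-periodically in $x_2$, this is a texture.

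Take $p=(\xi,a)$ and $p'=(\xi,b)$ in $\lambda L$ with $a\le b$. Set
\[
\Delta=\max\{0,(b-a)H-4k_1\},\qquad w=\min\big\{u_p+\Delta,\ \max\{u_p,u_{p'}-2k_1\}\big\}.
\]
Then $\nabla w\in RK$ a.e.
By \eqref{bounded}, $w=u_p$ on $\{x_2=0\}$ and $w=u_p+\Delta$ on $\{x_2=H\}$.
Define $u=w$ for $0\le x_2\le H$ and $u=u_p\circ\Sigma$ for $-H\le x_2\le0$, and extend it by $u(x_1,x_2+2H)=u(x)+\Delta$.
This function is Lipschitz.
Its gradient has the periods of $R_H$, lies in $R_HK$, and has mean $(\xi,\Delta/(2H))$.

This mean is within $2k_1/H$ of $(\xi,(b-a)/2)$, and the points of the latter form fill the upper half of $\lambda L^*$.
By symmetry and convexity, $\lambda^2L^*\subset\cY_1(K,R_H)$ for large $H$.
Hence $L^*\in\mathcal F$.

\subsubsection{The limit $G$-closure}
By (ii), every member of $\cG_1([-1,1]^2)$ has area at most $4$.
For the converse, by approximation and a diagonal argument it suffices to consider
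\[
L=\sum_{j=1}^m[-p_j,p_j],\qquad|L|=4\sum_{j<k}|p_j\times p_k|<4,
\]
where $m\ge2$ and the $p_j$ have distinct rational directions.

On the torus $\R^2/\mathbb Z^2$, take for each $j$ a thin closed straight band normal to $p_j$, in such a way that no three bands meet.
Let $\nabla u_j$ have mean $p_j$, be constant on the $j$-th band, and vanish elsewhere.
The bands overlap in disjoint parallelograms $P_\alpha$.
If $P_\alpha$ belongs to the bands $j$ and $k$, put $\theta_\alpha=\int_{P_\alpha}|\nabla u_j\times\nabla u_k|$.
By Lemma \ref{divcurl}, the $\theta_\alpha$ belonging to the pair $j,k$ add up to $|p_j\times p_k|$.
In particular $\sum\theta_\alpha<1$.

Choose disjoint closed coordinate rectangles $Q_\alpha\subset(0,1)^2$ of areas $\theta_\alpha$.
By the disc theorem \cite[Chapter 8, Section 3]{Hi}, there is a diffeomorphism $\Phi$ of the torus, isotopic to the identity, which is affine near each $Q_\alpha$ and maps it onto $P_\alpha$.
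The gradients of the functions $u_j\circ\Phi$ still have means $p_j$.
Near a point outside the rectangles, at most one of them is nonzero.
Near $Q_\alpha=I\times J$ only two are nonzero, and they have the form
\[
\big(\pm\gamma1_I(x_1),0\big)\qquad\text{and}\qquad\big(0,\pm\gamma^{-1}1_J(x_2)\big)
\]
for some $\gamma=\gamma_\alpha>0$, because $|Q_\alpha|=\theta_\alpha$.

Choose slightly larger open rectangles $U_\alpha$, with cut-off functions equal to $1$ near $Q_\alpha$.
Mollify the potentials at a small scale, and apply Lemma \ref{texture} with $\nu=1$ and $\gamma=\gamma_\alpha$ on $U_\alpha$.
Up to an error $\eta$, the vectors $\Lambda_M^{-1}R^Tq_j$ then vanish outside the $U_\alpha$.
In $U_\alpha$, up to the same error, one of them lies in $[-1,1]\times\{0\}$, one lies in $\{0\}\times[-1,1]$, and the others vanish.

Put $L_M=M^{-1/2}\cY_1(K_M,R)$.
Combinations of the $q_j$ with coefficients in $[-1,1]$ show that $L\subset(1+m\eta)L_M$.
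Conversely, for $p\in L_M$, Lemma \ref{divcurl} bounds $|p_j\times p|$ by $2\eta$ plus the total area of the $U_\alpha$ belonging to the band $j$.
This bound can be made arbitrarily close to $\sum_k|p_j\times p_k|$.
Since
\[
L=\Big\{p:\ |p_j\times p|\le\sum_k|p_j\times p_k|\ \text{ for all }j\Big\},
\]
the set $L_M$ is as close to $L$ as we wish for all large $M$.
This proves (iii). \qed

\end{document}
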